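\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\LLR}{\mathrm{LLR}}

\begin{document}

\title{A Short Proof of the Iteration Lower Bound for Regular LDPC Code Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of iterations that a belief propagation (BP) decoder can afford limits its reliability. Peng et al.\ expressed this limit as a closed-form lower bound on the average bit error rate of the $(J,K)$-regular LDPC ensemble over the erasure, binary symmetric and Gaussian channels. We give a short proof of their bound, with the same constants, for fixed degrees $J\ge3$ and $K\ge2$ and sufficiently large block length $N$. The ensemble, which is not expurgated, contains a polynomially small fraction of codes with a repeated parity-check column. These codes alone give the bound after $O(\log\log N)$ iterations, and before that point the computation graph is almost always a tree. Thus no low-weight codeword has to be grown inside a graph with cycles. The proof also shows that the formula stated by Peng et al.\ for small iteration numbers holds for all iteration numbers.
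\end{abstract}

\section{Introduction}

Low-density parity-check (LDPC) codes \cite{gallager} are usually decoded by belief propagation (BP), and every iteration costs time and energy. It is therefore useful to know how small the bit error rate (BER) can be after $l$ iterations.

For fixed $l$ and block length $N\to\infty$, density evolution \cite{ru01} answers this question through a recursion, and Hsu and Anastasopoulos \cite{hsu} derived one-dimensional recursive bounds in the same limit. For codes with variable degree $J\ge3$ and tree-like computation graphs, Lentmaier et al.\ \cite{lentmaier} showed that the BER on a sufficiently good channel decays at least as fast as $2^{-a(J-1)^l}$. In the converse direction, Sahai and Grover \cite{sahai} bounded the BER in terms of the size of the decoding neighborhood.

The main result of Peng et al.\ \cite[Theorem 2]{peng} is a closed-form lower bound on the average BER of the $(J,K)$-regular ensemble, in which $l$ may grow with $N$. Their argument bounds the BER by a convex function of the expected minimum weight of a local codeword. To estimate this weight, they grow a ``valid tree'' level by level inside a computation graph that may have many cycles, and they bound the probability that each level succeeds. The outcome has three different forms, according to the size of $l$.

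\subsection{Our Contributions}

We prove this theorem without estimating the expected minimum weight. The bound is exponentially small in
\begin{equation}\label{eq:W}
W_l=1+J\sum_{t=0}^{l-1}(J-1)^t=\frac{J(J-1)^l-2}{J-2}.
\end{equation}
On the other hand, a given bit lies in a codeword of weight two with probability at least a constant times $N^{-J}$. This already proves the bound unless $W_l=O(\log N)$. In the remaining case the computation graph has only polylogarithmically many nodes, so it is almost always a tree. On a tree the bound holds with a constant factor to spare, and this factor pays for discarding all other graphs.

The valid trees, their level-by-level probability estimates, Jensen's inequality and the three ranges of $l$ are no longer needed. We obtain a single formula that implies all three forms in \cite{peng}. The separate recursive bound of \cite{peng} for irregular ensembles is not considered here.

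The ingredients are known, and our contribution is the way they are combined. The comparison with a repetition code is from \cite[Theorem 1]{peng}; we reprove it using the sign symmetry of BP \cite{ru01}. Minimal tree codewords go back to Wiberg \cite{wiberg} and also appear in \cite{kv,hsu}. The spare factor comes from the erasure decomposition of a symmetric channel \cite[Chapter 4]{mct}. The effect of rare low-weight codewords on ensemble averages was observed by Gallager \cite{gallager} and quantified in \cite{mb,mk}. Local tree-likeness is standard \cite{ru01}, and depth $O(\log\log N)$ has been used for achievability results, for example in \cite{mandal}. We count graphs by the switching method; see \cite{mww}.

\subsection{Paper Organization}

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:fixed} bounds the error probability in a given Tanner graph. Section~\ref{sec:main} proves the main theorem and discusses its tightness, and Section~\ref{sec:con} concludes. The Appendix, which is not needed for any given channel, shows that the required block length can be chosen independently of the channel.

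\section{Preliminaries}\label{sec:pre}

\subsection{The Ensemble and the Computation Graph}

Fix $J\ge3$ and $K\ge2$, and let $K$ divide $JN$. The ensemble LDPC$(N,x^J,x^K)$ is the uniform distribution on bipartite graphs without parallel edges that have $N$ labeled variable nodes of degree $J$ and $JN/K$ labeled check nodes of degree $K$. We write $\mathcal N(\cdot)$ for the set of neighbors of a node.

Throughout, $v$ is a fixed variable node. Its \emph{computation graph} $T$ is the subgraph induced by the nodes within distance $2l$ of $v$. All neighbors of a check node of $T$ lie in $T$. At most $1+J(K-1)\le JK$ variable nodes lie within distance two of any given one, so $T$ has at most $(JK)^l$ variable nodes.

\begin{definition}
A \emph{local codeword} is a set $S$ of variable nodes such that $v\in S$ and every check node of $T$ has an even number of neighbors in $S$.
\end{definition}

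\subsection{BP Decoding}

Let $\LLR_u$ be the channel log-likelihood ratio at the variable node $u$. Starting from $B^{(0)}_{c\to u}=0$, the decoder computes, for $t=1,\dots,l$,
\begin{align}
B^{(t)}_{u\to c}&=\LLR_u+\sum_{c'\in\mathcal N(u)\setminus\{c\}}B^{(t-1)}_{c'\to u},\label{eq:v2c}\\
B^{(t)}_{c\to u}&=2\tanh^{-1}\Bigg(\prod_{u'\in\mathcal N(c)\setminus\{u\}}\tanh\frac{B^{(t)}_{u'\to c}}{2}\Bigg).\label{eq:c2v}
\end{align}
It decides $v$ by the sign of $B_v=\LLR_v+\sum_{c\in\mathcal N(v)}B^{(l)}_{c\to v}$.

As usual, we may assume that the all-zero codeword is sent \cite{ru01}. The LLRs are then independent, with a common law $\mu$. Let $P_v$ be the error probability of $v$ in a given graph. Since the ensemble is invariant under relabeling, its average BER is $\overline P_e=\mathbb E[P_v]$.

\subsection{Channels}\label{sec:ch}

We consider the binary-input additive white Gaussian noise (BI-AWGN) channel with inputs $\pm1$ and noise variance $\sigma^2>0$, the binary symmetric channel (BSC) with crossover probability $0<q\le1/2$, and the binary erasure channel (BEC) with erasure probability $0<\epsilon<1$. A tie $B_v=0$ is resolved by a fair coin, except on the BEC, where an unresolved bit counts as an error. This is the normalization of the bounds in \cite{peng}. Tossing a coin on the BEC would halve both the BER and the bound.

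To each channel we attach a decreasing function $f$ and two constants:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|ccc}
 & f(w) & \beta & \eta\\ \hline
\text{BI-AWGN} & Q(\sqrt w/\sigma) & e^{-1/(2\sigma^2)} & 2Q(1/\sigma)\\
\text{BSC} & q^{(w+1)/2} & \sqrt q & 2q\\
\text{BEC} & \epsilon^w & \epsilon & \epsilon
\end{array}
\]
Here $Q$ is the standard normal tail function. The constant $\eta>0$ is the total mass of $\min\{\mu(x),\mu(-x)\}$, where $\mu(x)$ denotes the density or mass function of $\mu$. The constant $\beta<1$ satisfies
\begin{equation}\label{eq:decay}
f(w+1)\le\beta f(w),\qquad w\ge0.
\end{equation}
For the BI-AWGN channel, \eqref{eq:decay} holds because
\begin{equation}\label{eq:mills}
Q(x)e^{x^2/2}=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-xs-s^2/2}\,\mathrm ds
\end{equation}
is decreasing in $x$.

\section{Performance Bounds for a Given Tanner Graph}\label{sec:fixed}

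We first compare BP with a repetition code. The LLR of one node is allowed to have a different law, which will give us the spare factor on trees.

\begin{lemma}\label{lem:rep}
If $S$ is a local codeword, then $P_v\ge f(|S|)$. Moreover, suppose that the LLR of one node $b$ is drawn, independently of the others, from another law on the support of $\mu$. If $b\notin S$, the error probability of $v$ is still at least $f(|S|)$. If $b\in S$ and the new law is invariant under $x\mapsto-x$, it is at least $f(|S|-1)$.
\end{lemma}

\begin{proof}
Negate the LLRs on $S$. By induction, each message on which $B_v$ depends is negated if the variable node of its edge lies in $S$, and is unchanged otherwise. For \eqref{eq:v2c} this follows from linearity. For \eqref{eq:c2v} it holds because $c$ lies in $T$, and so has an even number of neighbors in $S$. Hence $B_v$ is negated.

The sign of $B_v$, with ties resolved by a coin, is therefore a test between the original and the negated LLR vector, and it has the same error probability under both hypotheses. Coordinates outside $S$ carry no information for this test, and neither does a coordinate whose law is invariant under negation. The other $w$ coordinates, where $w=|S|$ or $|S|-1$, are the LLRs of a repetition code of length $w$. So the test errs at least as often as the optimal decoder of that code.

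On the BI-AWGN channel, that decoder errs with probability $Q(\sqrt w/\sigma)$. On the BEC, it errs with probability $\epsilon^w/2$, and counting ties as errors doubles the error probability of $v$. On the BSC, put $k=\lceil w/2\rceil$. The majority of the first $2k-1$ symbols is an optimal decoder, since it agrees with the majority of all $w$ symbols whenever the latter is strict. It fails if the first $k$ symbols are flipped, which has probability $q^k\ge q^{(w+1)/2}$.
\end{proof}

\begin{lemma}\label{lem:tree}
Let $K\ge3$ and $l\ge1$. If $T$ is a tree, then $P_v\ge(1+g)f(W_l)$, where $g=\eta(\beta^{-1}-1)>0$.
\end{lemma}

\begin{proof}
Root $T$ at $v$ and select $v$. Then, for every child check of a selected node, select one child of that check. This gives a local codeword $S$ of size $W_l$. Since $K\ge3$, a selected leaf has a sibling $b\notin S$. Replacing that leaf by $b$ gives a second local codeword $S'$ of the same size.

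We can sample $\LLR_b$ by drawing it from $\min\{\mu(x),\mu(-x)\}/\eta$ with probability $\eta$, and from the normalized remainder of $\mu$ otherwise. Apply Lemma~\ref{lem:rep} to $S'$ in the first case and to $S$ in the second. With \eqref{eq:decay}, this gives
\begin{equation}\label{eq:gain}
P_v\ge\eta f(W_l-1)+(1-\eta)f(W_l)\ge(1+g)f(W_l).\qedhere
\end{equation}
\end{proof}

\section{Performance Bounds for Regular Ensembles}\label{sec:main}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Fix $J\ge3$, $K\ge2$ and one of the channels of Section~\ref{sec:ch}. There is an $N_0$ such that, for all $N\ge N_0$ and all $l\ge0$, the average BER of \textup{LDPC}$(N,x^J,x^K)$ after $l$ iterations of BP satisfies $\overline P_e\ge f(W)$, where
\[
W=\min\left\{\frac{J(J-1)^l-2}{J-2},\,N\right\}.
\]
That is,
\[
\overline P_e^{\,\mathrm{BI\text{-}AWGN}}\ge Q\left(\sqrt{W/\sigma^2}\right),\qquad
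\overline P_e^{\,\mathrm{BSC}}\ge q^{(W+1)/2},\qquad
\overline P_e^{\,\mathrm{BEC}}\ge\epsilon^W.
\]
\end{theorem}

Theorem 2 of \cite{peng} states that $\overline P_e\ge f(\overline w^{UB})$, where, for a constant $\theta_1<1$,
\[
\overline w^{UB}=\begin{cases}
W_l,& l\le\theta_1\log_{(J-1)^5(K-1)^3}N^2,\\
N,& l>\log_{(J-1)(K-1)}\big((1-\frac{K}{J(K-1)})N\big),\\
\frac{J(K-1)^{l+1}(J-1)^l-K}{(J-1)(K-1)-1},&\text{otherwise.}
\end{cases}
\]
The last expression equals $1+J\sum_{t=0}^{l-1}(J-1)^t(K-1)^{t+1}$, which is at least $W_l$. Hence $\overline w^{UB}\ge W$ in every case, and Theorem~\ref{thm:main} implies that statement. The exponential form of the Gaussian bound follows, as in \cite{peng}, from the inequality
\[
Q(x)\ge\frac{e^{1/(\pi+2)}}4\sqrt{\frac{\pi+2}{\pi}}\;e^{-x^2},\qquad x\in\mathbb R,
\]
which is the case $\kappa=2$ of \cite[Theorem 2.1]{cote}. The Appendix shows that $N_0$ can be taken to depend only on $J$ and $K$.

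The proof needs two facts about the ensemble. Call $u\ne v$ a \emph{twin} of $v$ if $\mathcal N(u)=\mathcal N(v)$.

\begin{lemma}\label{lem:switch}
Let $G$ be drawn from \textup{LDPC}$(N,x^J,x^K)$, and put $n=(JK)^l$.
\begin{itemize}
\item[(a)] If $N>(JK)^2$, then $v$ has a twin with probability at least $1/A$, where $A=K(JN)^J$.
\item[(b)] If $N>n+K$, then $T$ is a tree with probability at least $1-\delta$, where $\delta=Jn^2/(N-n-K)$.
\end{itemize}
\end{lemma}

\begin{proof}
To \emph{switch} two edges $uc$ and $u'c'$ is to replace them by $uc'$ and $u'c$. This preserves all degrees.

(a) Take any graph $G$ in the ensemble, and choose a variable node $u$ at distance more than four from $v$. List the checks of $v$ as $c_1,\dots,c_J$ in the order of their labels, and those of $u$ as $d_1,\dots,d_J$. For each $i$, choose a neighbor $u_i\ne v$ of $c_i$ and switch $u_ic_i$ with $ud_i$. The $2J$ checks are distinct, and by the choice of $u$ none of the new edges was already present. So the resulting graph $G'$ is in the ensemble, and $u$ is a twin of $v$ in $G'$.

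We can recover $G$ from $G'$ given $u$ (fewer than $K$ choices) and the edges $u_1d_1,\dots,u_Jd_J$ (at most $(JN)^J$ choices). Thus each graph in which $v$ has a twin arises from at most $A$ graphs.

(b) Suppose that $T$ is not a tree. Fix a breadth-first spanning tree of $T$ rooted at $v$, and an edge $uc$ of $T$ outside it. Switch $uc$ with any edge $u'c'$ such that the variable node $u'$ is outside $T$ and $c'\notin\mathcal N(u)$. There are at least $J(N-n)-JK$ such edges. Since $\mathcal N(c)$ lies in $T$, no parallel edge is created.

The spanning tree survives, so $u$ and $u'$ are both within distance $2l$ of $v$ in the new graph $G'$. Given $G'$, there are therefore at most $(Jn)^2$ choices for the two new edges, and these determine $G$ and the switch. Double counting gives
\[
\mathbb P(T\text{ is not a tree})\cdot J(N-n-K)\le(Jn)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
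If $l=0$ or $K=2$, the set of all variable nodes of $T$ is a local codeword of size at most $W$, and Lemma~\ref{lem:rep} applies. So let $l\ge1$ and $K\ge3$.

If $u$ is a twin of $v$, then $\{u,v\}$ is a local codeword, whatever $l$ is. Lemma~\ref{lem:rep}, Lemma~\ref{lem:switch}(a) and \eqref{eq:decay} give
\begin{equation}\label{eq:floor}
\overline P_e\ge\frac{f(2)}A\ge f(w_0),\qquad\text{where }\ w_0=2+\left\lceil\frac{\ln A}{\ln(1/\beta)}\right\rceil=O(\log N).
\end{equation}
This proves the theorem when $W\ge w_0$.

Now let $W<w_0$. For large $N$ we have $w_0\le N$, so $W=W_l\ge2^l$. Hence $n=(JK)^l\le w_0^{\log_2(JK)}$, and $\delta\to0$ as $N\to\infty$, uniformly over these $l$. By Lemma~\ref{lem:tree} and Lemma~\ref{lem:switch}(b), for large $N$,
\[
\overline P_e\ge(1-\delta)(1+g)f(W)\ge f(W).\qedhere
\]
\end{proof}

\begin{remark}
This route avoids two delicate points in the expected-weight argument. First, the estimate in \cite[Appendix A]{peng} bounds the expected weight by $W_l+o(1)$, so a further step is needed to reach exactly $f(W_l)$. Here the factor $1+g$ plays that role. Second, a local codeword need not exist when $K$ is odd: the three checks $\{v,x,y\}$, $\{v,y,z\}$ and $\{v,z,x\}$ force $v$ to be zero. Our proof simply discards such graphs.
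\end{remark}

\subsection{Discussion of Tightness}

Lemma~\ref{lem:tree} applies to every individual regular code with $K\ge3$ whose computation graphs are trees. This is the setting of the upper bound in \cite{lentmaier}. Where that bound applies, the two results show that $-\log P_v$ has order $(J-1)^l$.

For the ensemble average, Theorem~\ref{thm:main} improves the exponent in the intermediate range of \cite{peng} from order $((J-1)(K-1))^l$ to order $(J-1)^l$. However, \eqref{eq:floor} shows that this average never falls below a constant times $N^{-J}$. Once $(J-1)^l$ is much larger than $\log N$, neither bound is close to the true average. In that range our proof relies on rare graphs, so it gives no information about typical codes or expurgated ensembles. The valid-tree estimate of \cite{peng} remains useful for typical codes.

\section{Conclusion}\label{sec:con}

For fixed $J\ge3$ and $K\ge2$ and large $N$, the lower bound of Peng et al.\ on the average BER of the regular ensemble follows from two kinds of local codewords: a pair of twins, and a minimal codeword of a tree. The first handles all but $O(\log\log N)$ values of $l$, and the second handles the rest. Together they give the bound with weight $\min\{W_l,N\}$ for every number of iterations.

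\appendix[A Block Length That Serves All Channels]

We show that $N_0$ in Theorem~\ref{thm:main} can be chosen to depend only on $J$ and $K$. The cases $l=0$ and $K=2$ needed no condition on $N$, so let $l\ge1$ and $K\ge3$. Put $\Lambda=\ln N$. Below, the positive constants $c$ and $C$, which may change from line to line, and the meaning of ``large $N$'' depend only on $J$ and $K$. The proof of Theorem~\ref{thm:main} is already uniform over all channels with
\begin{equation}\label{eq:unif}
\ln(1/\beta)\ge c\Lambda^{-5}\qquad\text{and}\qquad g\ge c\Lambda^{-5}.
\end{equation}
Indeed, we then have $w_0\le C\Lambda^6$, so $W<w_0$ implies $\delta\le\Lambda^C/N$ and $(1-\delta)(1+g)\ge1$.

\emph{The BEC.} Unroll the computation of $B_v$ into a tree, repeating nodes where necessary, and select nodes as in Lemma~\ref{lem:tree}. They are copies of at most $W$ distinct variable nodes. If all of these are erased, then every selected node, and every child check of a selected node, passes on the value zero. Thus $P_v\ge\epsilon^W$ in every graph.

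\emph{The BSC.} Here $\beta\le2^{-1/2}$. For $w\ge2$, the majority decoder in Lemma~\ref{lem:rep} errs with probability at least $\sqrt2f(w)$. For even $w$, this is because $q^k=q^{-1/2}f(w)$. For odd $w$, the decoder also fails if the first symbol is intact and the next $k$ are flipped, which gives a total of at least $(2-q)f(w)$. So Lemma~\ref{lem:tree} holds with $\sqrt2-1$ in place of $g$, and \eqref{eq:unif} applies.

\emph{The BI-AWGN channel with $\sigma\le\Lambda^2$.} If $\sigma\le1/\Lambda$, then $w_0=3\le W$ for large $N$, and \eqref{eq:floor} suffices. If $1/\Lambda\le\sigma\le\Lambda^2$, then $\ln(1/\beta)\ge1-\beta\ge c\Lambda^{-4}$. Restricting the integral in \eqref{eq:mills} to $s\le1/\Lambda$ gives $\eta/\beta\ge c/\Lambda$. Since $g=(\eta/\beta)(1-\beta)$, condition \eqref{eq:unif} holds.

\emph{The BI-AWGN channel with $\sigma>\Lambda^2$.} Put $X=\LLR_v$, $m=\max_{u\ne v}|\LLR_u|$ and $r=\max\{m,|X|\}$. By concavity, $\tanh^2r\le\tanh(r\tanh r)\le\tanh(r^2)$. So if $r\le1/(2J)$, induction shows that the messages \eqref{eq:v2c} and \eqref{eq:c2v} have magnitudes at most $2r$ and $2r^2$, respectively, and thus $B_v\le X+2Jr^2$. It follows that $B_v<0$ whenever
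\[
-1/(2J)<X<-2Jm^2.
\]
The Gaussian variable $X$ is independent of $m$. It has mean $2/\sigma^2$, variance $4/\sigma^2$ and density at most $\sigma$. Also $\mathbb E[m^2]\le C\Lambda/\sigma^2$, because the maximum of $N$ squared standard normal variables has mean $O(\ln N)$. Using Chebyshev's inequality for the event $X\le-1/(2J)$, we obtain in every graph
\begin{equation}\label{eq:noisy}
P_v\ge\frac12-\sigma\left(\frac2{\sigma^2}+2J\,\mathbb E[m^2]\right)-\frac{16J^2}{\sigma^2}\ge\frac12-\frac{C\Lambda}\sigma.
\end{equation}

Note that $Q'\le-1/5$ on $[0,1]$. If $W\ge\Lambda^3$, then $f(W)\le\frac12-\Lambda^{3/2}/(5\sigma)$, and \eqref{eq:noisy} suffices for large $N$. Otherwise $W=W_l<\Lambda^3$, so $\delta\le\Lambda^C/N$. Since $\eta\ge1/2$, the first inequality in \eqref{eq:gain} gives $P_v-f(W)\ge1/(20\sigma\Lambda^{3/2})$ when $T$ is a tree. In every other graph, \eqref{eq:noisy} gives $P_v-f(W)\ge-C\Lambda/\sigma$. Therefore, for large $N$,
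\[
\overline P_e-f(W)\ge\frac1\sigma\left(\frac{1-\delta}{20\Lambda^{3/2}}-C\Lambda\delta\right)>0.
\]

\end{document}
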